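\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Set}{\widehat{E}}
\newcommand{\Over}{\mathsf{Over}}
\newcommand{\Exc}{\mathsf{Exc}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Drifting Data to Prediction Sets:\\ On the Optimal Weights for Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction copes with distribution drift by calibrating on a weighted quantile of past scores. Barber, Cand\`es, Ramdas and Tibshirani, who introduced this method, left open which weights are optimal. We answer their question for split conformal prediction with independent observations, each with a known bound on its drift. For training-conditional coverage, the optimal weight of an observation is a difference of two log-odds. The resulting rule is \emph{exactly} optimal for every sample size, every profile of drift bounds and every continuous test distribution, among all ways of choosing a score threshold. For marginal coverage, weights that decrease linearly in the drift bound minimize the expected excess size to first order, with a sharp constant. When the score ranks outcomes by their density, this holds among all prediction sets. We also sharpen the known bound on the coverage gap, replacing total variation by the Kolmogorov distance and halving the leading coefficient. The analysis rests on an idea from the data-driven Newsvendor problem: a weighted quantile is a monotone Boolean function applied at every threshold, so its worst case can be found one threshold at a time.

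\medskip\noindent\textbf{keywords:} conformal prediction, distribution drift, weighted quantiles, training-conditional coverage, minimax optimality, counting policies
\end{abstract}

\section{Introduction}

A grid operator has a model of electricity demand and must publish an interval that contains tomorrow's load with probability $90\%$. It has a record of the model's past errors. Last week's errors resemble tomorrow's, but there are few of them. Last year's are plentiful, but consumption has changed since then. How much should each past error count?

Conformal prediction sets the width of the interval to a quantile of the past errors, or more generally of past \emph{scores}. \citet{bcrt} showed that one may use a weighted quantile, and that the loss of coverage is then at most a weighted sum of total variation distances. Their guarantee holds for all fixed weights and does not select among them. They leave open how to choose the weights optimally, and even how optimality should be measured. Common choices are sliding windows and geometric decay.

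Several questions follow. What coverage does a given choice of weights actually guarantee? Which weights give the smallest sets subject to a coverage requirement? Could one do better with weights learned from the data, or by abandoning weighted quantiles? We answer these questions for independent observations and a score fitted in advance.

\subsection{Main Contributions}

We assume that the distribution of the $i$th observation lies within a known distance $d_i$ of the test distribution. A procedure must be valid under all such drift, and valid procedures are compared through the size of their sets. We treat both standard notions of validity, training-conditional and marginal.

\subsubsection{Performance characterization and optimal weights}

Our starting point is an idea of \citet{bmm}. To compute the worst-case regret of weighted policies for the Newsvendor, they observe that the event ``the weighted quantile is at most $t$'' is a monotone function of the indicators ``observation $i$ is at most $t$'', and that this function does not depend on $t$. A problem over distributions then separates into problems over Bernoulli variables.

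We use this observation to find the exact worst-case distribution of coverage (Lemma~\ref{lem:env}), and from it a sharp bound on the coverage gap (Theorem~\ref{thm:gap}). We then use it to design the rule. At one threshold, the best Boolean function is a likelihood ratio test. That test is a weighted vote, so applying it at every threshold gives a weighted quantile.

\begin{theorem*}[Main results, informal version]
Let the target coverage be $1-\alpha$.
\begin{enumerate}
\item Under training-conditional validity, the worst-case probability that coverage reaches a level $b>1-\alpha$ is minimized exactly, over all threshold procedures, by the weights
\[
w_i=\logit(b-d_i)-\logit(1-\alpha+d_i)
\]
on the observations with $1-\alpha+d_i<b-d_i$, and zero on the others.
\item Under marginal validity, the worst-case expected excess size is minimized up to a factor $1+o(1)$ by $w_i\propto(h-d_i)^+$, for an explicit $h$.
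\end{enumerate}
\end{theorem*}

The formal statements are Theorems~\ref{thm:pac} and~\ref{thm:marg}. Both rules are valid in finite samples.

\subsubsection{New insights on calibration under drift}

Suppose that the distribution moves by at most $\Delta$ per period. We obtain the price of this drift with its exact asymptotic constant. It is of order $\Delta^{1/3}$ under training-conditional validity and $\Delta^{1/2}$ under marginal validity. The two guarantees call for memories of different orders, $\Delta^{-2/3}$ and $\Delta^{-1/2}$. Well-tuned windows and geometric weights are suboptimal, but only by about $4\%$ and $6\%$ under the respective criteria. Finally, a valid procedure must pay most of the price even when no drift occurs.

\subsection{Literature review}

\noindent\textbf{Conformal prediction under drift.} For exchangeable data, see \citet{vgs}; training-conditional validity goes back to \citet{wilks} and \citet{vovk}. Under known covariate shift, the likelihood ratio dictates the weights \citep{tbcr}. Our setting is that of \citet{bcrt}, specialized to independent data. \citet{hhw} point out the lack of a principled choice of weights, and select a window that matches the best bias--variance bound up to logarithmic factors. \citet{lrc} obtain the minimax cumulative regret in coverage, again up to logarithmic factors. These two papers do not require known drift bounds. We require them, and in return obtain exact optimality or exact constants. \citet{lxx} learn kernel weights for time series under mixing conditions. \citet{pk} bound the coverage of \emph{unweighted} order statistics through Kolmogorov distances, at the cost of either a term proportional to $\sum_i d_i^2$ or a constant multiple of $\alpha$.

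\medskip\noindent\textbf{Optimal weighting.} \citet{kaw} optimize a Wasserstein concentration bound over weights, and find truncated weights that are triangular under linear drift. \citet{bn} bound the risk of weighted minimization under nonstationarity. Truncated linear weights are classical in linear estimation with bounded bias \citep{sy,donoho}. Thus the shape in Theorem~\ref{thm:marg} is familiar. What is new is that it can be calibrated to exact coverage and that no valid procedure improves on it. Our lower bound uses the two-point argument of \citet{cr}, in the spirit of the bias--variance trade-offs of \citet{low}.

\medskip\noindent\textbf{Exact finite-sample analysis.} Exact Newsvendor regret was derived by \citet{bm} for i.i.d.\ data, by \citet{bmm} for heterogeneous data, and by \citet{km} for censored data. Theorem~\ref{thm:pac} also draws on classical testing. \citet{huber} obtained robust confidence limits for a location parameter by inverting a test between least favorable distributions. Our least favorable pair extends the one for the sign test \citep[Section 3.8]{lr}, and log-odds are the optimal weights in a vote among independent experts \citep{np}. Measuring a one-sided bound by a quantile of its excess, possibly over a smaller class than the one used for validity, follows the Gaussian theory of \citet{ak}. To our knowledge, no earlier work identifies conformal weights that are optimal beyond the rate.

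\subsection{Notation and proofs}

We write $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $\logit x=\log(x/(1-x))$. The norm $\|\cdot\|$ is Euclidean. For a scalar $u$ and a vector $d$, the vector $u+d$ has entries $u+d_i$. The standard normal distribution function is $\Phi$, and $z_\delta=\Phi^{-1}(1-\delta)$. We fix $\alpha\in(0,1)$ and set $q=1-\alpha$. \textit{The Appendix contains the proofs.}

\section{Problem Formulation}

\noindent\textbf{Data-generation process.} A test point $Z_0$ and calibration points $Z_1,\dots,Z_n$ are independent, with laws $P_0,\dots,P_n$ on a space $\mathcal Z$ of feature--response pairs. We call $(P_0,\dots,P_n)$ an \emph{instance}. A score $s:\mathcal Z\to\mathbb R$ is fixed in advance, and $S_i=s(Z_i)$ has distribution function $F_i$. For $u\in(0,1)$ let $t_u=\inf\{t:F_0(t)\ge u\}$. We are given drift bounds $d_1,\dots,d_n\ge0$, and set $d_0=0$.

\begin{definition}[Drift model]
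Let $\mathcal K(d)$ consist of the instances with $\sup_t|F_i(t)-F_0(t)|\le d_i$ for all $i$. Let $\mathcal T(d)$ consist of those with $d_{\mathrm{TV}}(P_i,P_j)\le|d_i-d_j|$ for all $0\le i,j\le n$. A drift model assigns to each $d$ a class $\mathcal M(d)$ with $\mathcal T(d)\subseteq\mathcal M(d)\subseteq\mathcal K(d)$.
\end{definition}

Our results hold for every drift model, since we prove guarantees on $\mathcal K$ and lower bounds on $\mathcal T$. In particular, it does not matter whether drift is measured on the data in total variation or on the scores in Kolmogorov distance.

\medskip\noindent\textbf{Procedures and objectives.} A \emph{procedure} maps the calibration data and an independent random seed, measurably, to a set $\Set\subseteq\mathcal Z$. The prediction at a feature $x$ is the section of $\Set$ at $x$. The \emph{coverage} is the random variable $C=P_0(\Set)$. A \emph{threshold procedure} has $\Set=\{s\le T\}$ for some statistic $T\in[-\infty,\infty]$, so that $C=F_0(T)$. This class includes all methods that learn weights or windows from the calibration data.

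\begin{definition}[Validity]
For $\delta\in(0,1)$, a procedure is $\delta$-valid if $\PP(C<q)\le\delta$ on every instance in $\mathcal M(d)$. It is marginally valid if $\EE C\ge q$ on every such instance.
\end{definition}

Efficiency is evaluated at a test law $P_0$ for which $F_0$ is continuous. We fix $\lambda\in[0,1]$, and write $\sup_\lambda$ for the supremum over the instances in $\mathcal M(\lambda d)$ with this test law. The choice $\lambda=1$ gives the worst case. The choice $\lambda=0$ asks for protection against drift at the least cost on i.i.d.\ data. Competing procedures may be tailored to $P_0$, provided they remain valid on all of $\mathcal M(d)$.

For $\delta$-valid threshold procedures and $b\in(q,1)$, the objective is
\[
\Over(b)=\sup\nolimits_\lambda\PP(C\ge b)=\sup\nolimits_\lambda\PP(T\ge t_b).
\]
This is the chance of reporting a set at least as large as the one an oracle would use for coverage $b$.

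For marginally valid procedures, let $\Lambda(u)$ be the size, for example the average length, of the sublevel set of $s$ with $P_0$-probability $u$. A threshold procedure then has size $\Lambda(C)$. The objective is
\[
\Exc=\sup\nolimits_\lambda\EE[\operatorname{size}(\Set)]-\Lambda(q).
\]
We assume that $\Lambda:[0,1]\to\mathbb R$ is continuous, non-decreasing and convex, and that for some $A,B>0$,
\begin{equation}\label{eq:R}
R(u):=\Lambda(u)-\Lambda(q)-A(u-q)=(B+o(1))(u-q)^2\qquad(u\to q).
\end{equation}
For intervals built from absolute residuals, this describes bounded residuals with a decreasing density. We call the score \emph{aligned} if the size of every measurable set $E$ is $\int_E\Lambda'(F_0(s))\,dP_0$. This means that $s$ ranks outcomes by their density under $P_0$, as an ideal score does.

\medskip\noindent\textbf{Focal class of procedures: weighted rules.}

\begin{definition}[Weighted rule]
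Given weights $w_i\ge0$ and a real, possibly random, quota $\tau$ independent of the data, the weighted rule uses
\[
T=\inf\Big\{t\in\mathbb R:\sum_{i=1}^n w_i\ind\{S_i\le t\}\ge\tau\Big\}.
\]
For $p\in\mathbb R^n$, let $\Pi(p)=\PP(W\ge\tau)$, where $W=\sum_iw_iX_i$ and the $X_i$ are independent Bernoulli variables whose means are the $p_i$ clipped to $[0,1]$.
\end{definition}

The function $\Pi$ is continuous and non-decreasing in each coordinate, and involves no unknown distribution. The method of \citet{bcrt} is the weighted rule with quota $q$ and weights $v_1,\dots,v_n$ that satisfy $v_0:=1-\sum_{i\ge1}v_i\ge\max_{i\ge1}v_i$.

\section{Main Results: Coverage Characterization and Optimal Weights}

\subsection{Limitation of swap-based arguments}

\citet{bcrt} compare the data with the sequence in which observations $0$ and $i$ are swapped. For independent data, their bound (4) and Lemma~1 give
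\begin{equation}\label{eq:bcrt}
\PP(S_0>T)\le\alpha+\sum_{i=1}^nv_i(2e_i-e_i^2),
\end{equation}
where $e_i$ is the total variation distance between the laws of $S_i$ and $S_0$. A swap changes two coordinates, so drift is charged twice. Moreover, the bound is smallest when all calibration weights vanish, which gives $\Set=\mathcal Z$. One can add a concentration term to obtain a trade-off, but the minimizer of an upper bound need not be the best rule. We therefore begin by computing coverage exactly.

\subsection{Coverage one threshold at a time}

\begin{lemma}\label{lem:env}
Consider a weighted rule and $u\in(0,1)$.
\begin{enumerate}
\item If $F_i\le F_0+d_i$ for all $i$, then $\PP(C<u)\le\Pi(u+d)$.
\item If $F_i\ge F_0-d_i$ for all $i$ and $F_0$ is continuous, then $\PP(C<u)\ge\Pi(u-d)$.
\item Fix $P_0$ with $F_0$ continuous, and $\iota\in(0,1)$. Some instance in $\mathcal T(d)$ with test law $P_0$ attains the first bound for all $u\ge\iota$. Another attains the second for all $u\le1-\iota$.
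\end{enumerate}
\end{lemma}

The first two parts carry the counting argument of \citet{bmm} over to coverage. The third shows that the worst cases at different thresholds are compatible. Integrating and letting $\iota\to0$ gives
\begin{equation}\label{eq:exact}
\inf_{\mathcal M(d)}\EE C=1-\int_0^1\Pi(u+d)\,du,
\qquad
\sup\nolimits_\lambda\EE\Lambda(C)=\Lambda(1)-\int_0^1\Pi(u-\lambda d)\,d\Lambda(u).
\end{equation}
Since the worst case is now explicit, we can bound the effect of a swap much more closely.

\begin{theorem}\label{thm:gap}
Let the scores be independent and set $d_i=\sup_t(F_i(t)-F_0(t))$. The method of \citet{bcrt} satisfies
\[
\PP(S_0>T)\le\alpha+\sum_{i=1}^nv_id_i+\min\Big\{\max_{i\ge1}v_id_i,\ \sum_{i=1}^nv_id_i(1-d_i)\Big\}.
\]
If $v_i=1/(n+1)$ and $\alpha(n+1)$ is an integer, the worst-case miscoverage under the constraints $d_i\le\zeta$, with $\zeta\in[0,1]$, lies between $\alpha+\zeta-n\zeta^2$ and $\alpha+\zeta$.
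\end{theorem}

As $d_i\le e_i$, this bound is never weaker than \eqref{eq:bcrt}. It replaces the second copy of the sum by its largest term, and it charges only drift that makes past scores too small. The last statement shows that the bound is sharp to first order in the drift, for every $n$.

\subsection{Optimal weights for training-conditional coverage}

Fix $b\in(q,1)$ and let $h=(b-q)/(1+\lambda)$. Define
\begin{equation}\label{eq:w}
r_i=q+(d_i\wedge h),\qquad p_i=b-\lambda(d_i\wedge h),\qquad w_i=\logit p_i-\logit r_i.
\end{equation}
Here $q\le r_i\le p_i\le b$, and $w_i>0$ exactly when $d_i<h$.

The quota is calibrated as follows. Give the $X_i$ means $r_i$, and let $k$ be the smallest possible value of $W$ with $\PP(W>k)\le\delta$. Choose $\gamma\in[0,1)$ with $\PP(W>k)+\gamma\PP(W=k)=\delta$. Set $\tau=k$ with probability $\gamma$. Otherwise set $\tau$ to the next possible value of $W$, or to $k+1$ if there is none. Thus $\Pi(r)=\delta$.

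\begin{theorem}\label{thm:pac}
For every $n$, $d$, $\alpha$, $\delta$, $\lambda$ and $b$, this weighted rule is $\delta$-valid. At every $P_0$ with $F_0$ continuous it has $\Over(b)=1-\Pi(p)$, and every $\delta$-valid threshold procedure has $\Over(b)\ge1-\Pi(p)$.
\end{theorem}

The weight $w_i$ measures how well observation $i$ distinguishes a threshold of coverage $q$ from one of coverage $b$, after drift has made the two as similar as possible. For instance, take $\alpha=0.1$, $b=0.99$ and $\lambda=1$. The drift bounds $0$, $0.01$, $0.02$, $0.03$, $0.04$ receive weights $2.40$, $1.58$, $1.03$, $0.59$, $0.19$. An observation with $d_i\ge0.045$ is of no use, however many there are. The rule does not depend on $P_0$, yet it is optimal at each $P_0$ separately.

\begin{remark}[Sets of arbitrary form]\label{rem:sets}
Let $\Omega=\{s<t_b\}$, and let $P_0$ have density $f$ with respect to a size measure $\nu$. Suppose that for some $c>0$ we have $qf/b\ge c$ on $\Omega$ and $\alpha f/(1-b)\le c$ elsewhere. Then the same rule minimizes $\sup_\lambda\PP(\nu(\Set)\ge\nu(\Omega))$ over all $\delta$-valid procedures.
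\end{remark}

To choose $b$, fix $\beta\in(0,1-\delta)$. Define the \emph{excess coverage} of a procedure as the infimum of those $\varepsilon\in(0,\alpha)$ with $\Over(q+\varepsilon)\le\beta$, or as $\alpha$ if there are none. Let $\varepsilon^*$ be its infimum over $\delta$-valid threshold procedures. By Theorem~\ref{thm:pac}, $\varepsilon^*$ is found by a line search over $b$. It also has a simple asymptotic form.

\begin{corollary}\label{cor:eps}
Let $z=z_\delta+z_\beta$, and let $\varepsilon^\circ$ solve
\[
\sum_{i=1}^n\big[(\varepsilon^\circ-(1+\lambda)d_i)^+\big]^2=z^2\alpha(1-\alpha).
\]
Then $\varepsilon^*/\varepsilon^\circ\to1$ along every sequence of pairs $(n,d)$ with $\varepsilon^\circ\to0$.
\end{corollary}

\subsection{Optimal weights for marginal coverage}

Marginal coverage involves all thresholds at once. In \eqref{eq:exact}, the sensitivity to $d_i$ is the probability that observation $i$ decides the vote, and this need not be proportional to $w_i$. A small amount of noise in the quota restores approximate proportionality.

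For weights summing to one and $\theta>0$, define the \emph{smoothed rule} by $\tau=m+\theta^{3/4}\xi$, where $\xi$ is standard logistic. The number $m$ is the unique solution of $\int_0^1\Pi(u+d)\,du=\alpha$; the left side decreases continuously from $1$ to $0$ in $m$. By \eqref{eq:exact}, the worst-case marginal coverage of this rule is exactly $1-\alpha$.

\begin{proposition}\label{prop:exp}
Let $\theta\to0$. Suppose that $\max_iw_i=O(\theta)$, that $\ip wd=O(\theta)$, and that $w_i=0$ whenever $d_i>\theta^{3/4}$. Then the smoothed rule has $\Exc=J(w)+o(\theta)$, where
\[
J(w)=A(1+\lambda)\ip wd+B\alpha(1-\alpha)\|w\|^2.
\]
\end{proposition}

Set $\kappa=B\alpha(1-\alpha)/A$, and define $\theta$ and $w^*$ by
\begin{equation}\label{eq:wstar}
w_i^*=\frac{(\theta-(1+\lambda)d_i)^+}{2\kappa},\qquad\sum_{i=1}^nw_i^*=1.
\end{equation}
These weights minimize $J$ on the simplex. Since $\|w^*\|^2\le\max_iw_i^*\le\theta/(2\kappa)$, we have
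\begin{equation}\label{eq:J}
J(w^*)=A(\theta-\kappa\|w^*\|^2)\in[A\theta/2,A\theta].
\end{equation}

\begin{theorem}\label{thm:marg}
Fix $\alpha$, $\lambda$, $P_0$ and $\Lambda$, and consider any sequence of pairs $(n,d)$ with $\theta\to0$. The smoothed rule with weights $w^*$ is marginally valid and has $\Exc=(1+o(1))J(w^*)$. Every marginally valid threshold procedure has
\[
\Exc\ge(1-o(1))J(w^*),
\]
uniformly over procedures. If the score is aligned, this lower bound holds for all marginally valid procedures.
\end{theorem}

By \eqref{eq:J}, the condition $\theta\to0$ says only that $J(w^*)$ is small. No regularity of the drift profile is needed. The last statement covers full conformal prediction with any learning algorithm, as well as weights that depend on the test feature. The test law affects the optimal weights only through the number $\kappa$, and a wrong value of $\kappa$ does not affect validity.

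\section{New Insights on Calibration under Drift}\label{sec:insights}

We now take $d_i=i\Delta$ and $n\ge1/\Delta$, and let $\Delta\to0$. The class $\mathcal T(d)$ then consists of the sequences that move by at most $\Delta$ per period in total variation. Write $\Delta_\lambda=(1+\lambda)\Delta$.

\subsection{The exact price of drift}

Table~\ref{tab} gives the optimal performance under each guarantee. It is derived in Appendix~\ref{app:table}.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
Objective & Unit & Optimal & Window or geometric & Optimal memory\\ \hline
Excess coverage & $(z^2\alpha q\Delta_\lambda)^{1/3}$ & $3^{1/3}\approx1.442$ & $3/2$ & $(3z^2\alpha q/\Delta_\lambda^2)^{1/3}$\\
Excess size & $(AB\alpha q\Delta_\lambda)^{1/2}$ & $4/3$ & $\sqrt2\approx1.414$ & $2(\kappa/\Delta_\lambda)^{1/2}$
\end{tabular}
\caption{\textbf{Leading constants under linear drift.} The first row assumes $\delta$-validity and the second marginal validity. Memory is the number of positive weights. Windows and truncated geometric weights are tuned at the scale of the last column and calibrated like the optimal rule.}\label{tab}
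\end{table}

For comparison, consider a band that contains the coverage with probability $90\%$. Optimizing the window in Theorem~3.1 of \citet{hhw} gives a band of asymptotic width $7.97(\alpha q\Delta)^{1/3}$. With $\delta=\beta=0.05$ and $\lambda=1$, our rule gives $4.02(\alpha q\Delta)^{1/3}$. The table shows that most of this gain comes from exact calibration. The shape of the weights contributes a factor $(9/8)^{1/3}$.

\subsection{The right memory depends on the guarantee}

Balancing drift against a standard deviation suggests keeping about $\Delta^{-2/3}$ observations. This is correct for training-conditional coverage. Under marginal validity, fluctuations of the threshold cancel to first order, so drift should be balanced against a variance. By Proposition~\ref{prop:exp} with $\theta=\Delta^{1/3}$, a smoothed window of length $\Delta^{-2/3}$ has excess size of order $\Delta^{1/3}$. This exceeds the optimum by a factor of order $\Delta^{-1/6}$.

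\subsection{The limited value of learning the weights}

One might hope to test for drift and use a longer memory when none is found. The case $\lambda=0$ measures the most that this can gain. Even on i.i.d.\ data, a $\delta$-valid threshold procedure asymptotically incurs at least $2^{-1/3}\approx79\%$ of the optimal worst-case excess. For marginal validity the fraction is $2^{-1/2}\approx71\%$. Larger gains require giving up validity somewhere in the drift model.

\section{Conclusion}

Reading a weighted quantile as a vote held at every threshold gives the exact worst-case coverage of weighted conformal prediction. It also identifies the optimal weights, exactly for training-conditional coverage and to first order for marginal coverage.

Our guarantees assume independent observations, a score fitted in advance and known drift bounds. We have not determined the exact finite-sample optimum under marginal validity. It also remains open whether Theorem~\ref{thm:gap} has an analogue for full conformal prediction, where each observation can change every score.

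\appendix

\section{Proofs of the Coverage Characterization}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:env}}]
We have $F_0(T)<u$ if and only if $T<t_u$. The weighted count in the definition of $T$ is a non-decreasing step function, so
\[
T<t_u\iff\sum_iw_i\ind\{S_i<t_u\}\ge\tau.
\]
By independence,
\[
\PP(C<u)=\Pi\big(F_1(t_u-),\dots,F_n(t_u-)\big).
\]
Now $F_0(t_u-)\le u$, with equality when $F_0$ is continuous. Parts 1 and 2 follow from the monotonicity of $\Pi$.

For part 3, the variable $U=F_0(s)$ is uniform under $P_0$, and $\{s<t_u\}=\{U<u\}$. Put $\bar d_i=d_i\wedge1$, and give $P_i$ the density
\[
\ind\{U\le1-\bar d_i\}+(\bar d_i/\iota)\ind\{U<\iota\}
\]
with respect to $P_0$. Two such densities differ by at most $2|d_i-d_j|$ in $L^1(P_0)$, so the instance lies in $\mathcal T(d)$. For $u\ge\iota$ we have $P_i(U<u)=(u+d_i)\wedge1$. Likewise, the densities $\ind\{U\ge\bar d_i\}+(\bar d_i/\iota)\ind\{U>1-\iota\}$ give $P_i(U<u)=(u-d_i)^+$ for $u\le1-\iota$.
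\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gap}}]
\textit{Step 1: the worst case.} By Lemma~\ref{lem:env}, the miscoverage is at most $M=\int_0^1\Pi(u+d)\,du$. Let $V_0,\dots,V_n$ be independent, with $V_i$ uniform on $[d_i,1+d_i]$. Define the events
\[
\mathcal A_i=\Big\{\sum_{j=0}^nv_j\ind\{V_j\le V_i\}\le\alpha\Big\}.
\]
Given $V_0=1-u$, the indicators $\ind\{V_j>V_0\}$, $j\ge1$, are independent with means $(u+d_j)\wedge1$. The event $\mathcal A_0$ says that their weighted sum is at least $q$. Hence $M=\PP(\mathcal A_0)$.

As in \citet{bcrt}, we have $\sum_{i\ge0}v_i\ind_{\mathcal A_i}\le\alpha$. To see this, apply the definition of $\mathcal A_i$ to the index with the largest $V_i$ among those for which $\mathcal A_i$ occurs. Therefore
\begin{equation}\label{eq:M}
M\le\alpha+\sum_{i=1}^nv_i\big(\PP(\mathcal A_0)-\PP(\mathcal A_i)\big).
\end{equation}

\textit{Step 2: one swap.} Fix $i\ge1$, and let $\PP'$ denote probability given $(V_j)_{j\ne0,i}$. Let $a(x)=v_0+\sum_{j\ne0,i}v_j\ind\{V_j\le x\}$, and define
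\[
I_i=\{x\in[0,1]:a(x)+v_i\le\alpha\},\qquad D_i=\{x\in[0,1]:a(x)\le\alpha<a(x)+v_i\}.
\]
The event $\mathcal A_0$ occurs exactly when $V_0\in I_i$, or when $V_0\in D_i$ and $V_i>V_0$. Since $v_i\le v_0$, the event $\mathcal A_i$ occurs whenever $V_i\in I_i$, or $V_i\in D_i$ and $V_0>V_i$. Writing $|\cdot|$ for length,
\[
\PP'(\mathcal A_0)=|I_i|+\int_{D_i}\big(1-(x-d_i)^+\big)dx,\qquad
\PP'(\mathcal A_i)\ge|I_i\cap[d_i,1]|+\int_{D_i\cap[d_i,1]}(1-x)\,dx.
\]
The difference is at most $|(I_i\cup D_i)\cap[0,d_i]|+d_i|D_i\cap[d_i,1]|$. Taking expectations gives
\[
\PP(\mathcal A_0)-\PP(\mathcal A_i)\le d_i(1+\pi_i),\qquad\pi_i:=\PP(V_i\in D_i)\le1-d_i.
\]

\textit{Step 3: only one observation is pivotal.} The $V_j$ are almost surely distinct. If $V_i\in D_i$, the function $x\mapsto v_0+\sum_{j\ge1}v_j\ind\{V_j\le x\}$ first exceeds $\alpha$ at $V_i$. This happens for at most one $i$, so $\sum_i\pi_i\le1$. Thus $\sum_iv_id_i\pi_i$ is at most both $\max_iv_id_i$ and $\sum_iv_id_i(1-d_i)$. Substituting in \eqref{eq:M} proves the bound.

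\textit{Step 4: sharpness.} In the stated case the bound is at most $\alpha+\zeta$. Take $d_i=\zeta$ and $\ell=\alpha(n+1)$. By \eqref{eq:exact}, the worst-case miscoverage equals $M=\EE[1\wedge(\zeta+U_{(\ell)})]$, where $U_{(\ell)}$ is the $\ell$th smallest of $n$ independent uniform variables. Since $\EE U_{(\ell)}=\alpha$, we get $M\ge\alpha+\zeta-\zeta\PP(U_{(\ell)}>1-\zeta)\ge\alpha+\zeta-n\zeta^2$.
\end{proof}

\section{Proofs for Training-Conditional Coverage}

Both lower bounds use the same family. For a set $\Omega$ with $0<P_0(\Omega)<1$, let
\begin{equation}\label{eq:tilt}
Q_x=xP_0(\cdot\mid\Omega)+(1-x)P_0(\cdot\mid\Omega^c),\qquad x\in(0,1).
\end{equation}
Then $d_{\mathrm{TV}}(Q_x,Q_y)=|x-y|$, and $Q_x=P_0$ when $x=P_0(\Omega)$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pac}}]
Whenever $w_i>0$, we have $r_i=q+d_i$ and $p_i=b-\lambda d_i$. Lemma~\ref{lem:env} therefore gives $\PP(C<q)\le\Pi(r)=\delta$ on $\mathcal K(d)$, and $\Over(b)=1-\Pi(p)$.

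For the lower bound, take $\Omega=\{s<t_b\}$, so that $P_0(\Omega)=b$. Set $p_0=b$ and $r_0=q$, and consider the instances
\[
\mathbf P=(Q_{p_0},\dots,Q_{p_n}),\qquad\mathbf P'=(Q_{r_0},\dots,Q_{r_n}).
\]
The map $x\mapsto x\wedge h$ is $1$-Lipschitz. Hence $\mathbf P\in\mathcal T(\lambda d)$ and $\mathbf P'\in\mathcal T(d)$. The test law of $\mathbf P$ is $P_0$.

Let $T$ be any $\delta$-valid threshold. If $T<t_b$, then $\{s\le T\}\subseteq\Omega$, and its coverage under the test law of $\mathbf P'$ is $(q/b)F_0(T)<q$. Validity forces $\mathbf P'(T<t_b)\le\delta$. Thus $\ind\{T<t_b\}$ is a randomized test of level $\delta$ for $\mathbf P'$ against $\mathbf P$, based on the calibration data.

With $X_i=\ind\{Z_i\in\Omega\}$, the likelihood ratio of those data is
\[
\prod_{i=1}^n\Big(\frac{p_i}{r_i}\Big)^{X_i}\Big(\frac{1-p_i}{1-r_i}\Big)^{1-X_i}
=e^{W}\prod_{i=1}^n\frac{1-p_i}{1-r_i}.
\]
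By the Neyman--Pearson lemma, a most powerful test of level $\delta$ rejects when $W>k$, and with probability $\gamma$ when $W=k$. Its power is $\Pi(p)$. It follows that $\Over(b)\ge\mathbf P(T\ge t_b)\ge1-\Pi(p)$.
\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{rem:sets}}]
The density of $Q_q$ is at least $c$ on $\Omega$ and at most $c$ elsewhere. So $\nu(\Omega)<\infty$, and $Q_q(E)-q\le c(\nu(E)-\nu(\Omega))$ for every $E$. Hence $\ind\{\nu(\Set)<\nu(\Omega)\}$ has level $\delta$ under $\mathbf P'$, and the preceding argument gives the lower bound $1-\Pi(p)$. The weighted rule attains it, because $T<t_b$ implies $\Set\subseteq\Omega$ and $P_0(\Omega\setminus\Set)>0$, hence $\nu(\Set)<\nu(\Omega)$.
\end{proof}

\begin{lemma}\label{lem:clt}
Consider a sequence of weighted rules with $\max_iw_i/\|w\|\to0$, and vectors $p,r$ whose entries tend to $q$ uniformly on the support of $w$. Calibrate the quota to $\Pi(r)=\delta$ as in Theorem~\ref{thm:pac}. If $\ip w{p-r}/(\sqrt{\alpha q}\,\|w\|)\to\mu\in\mathbb R$, then $1-\Pi(p)\to\Phi(z_\delta-\mu)$.
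\end{lemma}

\begin{proof}
Under either vector of means, $\operatorname{Var}W\sim\alpha q\|w\|^2$ and Lindeberg's condition holds. The standardized distribution functions of $W$ therefore converge uniformly to $\Phi$. Under $r$, this gives $k=\ip wr+(z_\delta+o(1))\sqrt{\alpha q}\,\|w\|$. Under $p$, the number $1-\Pi(p)$ lies between $\PP(W<k)$ and $\PP(W\le k)$, and both tend to $\Phi(z_\delta-\mu)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:eps}}]
Let $g(\varepsilon)$ be the vector with entries $(\varepsilon-(1+\lambda)d_i)^+$. For fixed $t>0$, let $\varepsilon_t$ solve $\|g(\varepsilon_t)\|=tz\sqrt{\alpha q}$. Since $\|g(c\varepsilon)\|\ge c\|g(\varepsilon)\|$ for $c\ge1$, the number $\varepsilon_t$ lies between $\varepsilon^\circ$ and $t\varepsilon^\circ$.

Take $b=q+\varepsilon_t$ in \eqref{eq:w}. Then $p-r=g(\varepsilon_t)$, and the mean value theorem gives $w_i=(1+o(1))g_i(\varepsilon_t)/(\alpha q)$ uniformly in $i$. Lemma~\ref{lem:clt} applies with $\mu=tz$. By Theorem~\ref{thm:pac}, the optimal value of $\Over(q+\varepsilon_t)$ tends to $\Phi(z_\delta-tz)$. This limit is above $\beta$ for $t<1$ and below $\beta$ for $t>1$. Since $\Over$ is non-increasing for every procedure, eventually $t\varepsilon^\circ\le\varepsilon^*\le t'\varepsilon^\circ$ for any fixed $t<1<t'$.
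\end{proof}

\section{Proofs for Marginal Coverage}

By \eqref{eq:R}, convexity and boundedness, there are $c,c'>0$ with
\begin{equation}\label{eq:quad}
c(u-q)^2\le R(u)\le c'(u-q)^2\qquad(0\le u\le1).
\end{equation}
Below, $K_\iota$ denotes a constant that depends only on $\iota$, $q$ and $\Lambda$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exp}}]
Write $\eta=\theta^{3/4}$ and $\sigma^2=\|w\|^2=O(\theta)$. Discard the zero weights, so that $d_i\le\eta$ for all $i$. Let $U_i$ be uniform on $[0,1]$, independent of each other and of $\xi$. For $|t|\le1$ define
\[
C_t=\inf\Big\{u\in[0,1]:\sum_iw_i\ind\{U_i\le u+td_i\}\ge m+\eta\xi\Big\},\qquad\inf\emptyset=1.
\]
Then $\PP(C_t\le u)=\Pi(u+td)$ for $0\le u<1$, and $|C_t-C_0|\le\eta$. By \eqref{eq:exact}, $\EE C_1=q$ and
\begin{equation}\label{eq:split}
\Exc=A(\EE C_{-\lambda}-\EE C_1)+\EE R(C_{-\lambda}).
\end{equation}

\textit{Step 1: moments.} Let $G(u)=\sum_iw_i\ind\{U_i\le u\}$, and let $\bar m$ be $m$ clipped to $[0,1]$. Fix $x>0$. If $C_0>u:=\bar m+x$, then $u<1$ and $m\le\bar m$, so $G(u)-u-\eta\xi<-x$. If $C_0<u:=\bar m-x$, then $u>0$ and $m\ge\bar m$, so $G(u)-u-\eta\xi\ge x$. Hoeffding's inequality and the logistic tail give
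\[
\PP(|C_0-\bar m|>x)\le2e^{-x^2/(2\sigma^2)}+2e^{-x/(2\eta)}.
\]
Thus $\EE(C_t-\bar m)^4=O(\theta^2)$, uniformly in $t$. Since $\EE C_1=q$, we get $\bar m=q+O(\sqrt\theta)$. So eventually $m=\bar m$, and
\begin{equation}\label{eq:four}
\sup_{|t|\le1}\EE(C_t-q)^4=O(\theta^2).
\end{equation}

\textit{Step 2: the variance term.} We follow the argument of \citet{ghosh}. Let $Y=(C_0-m)/\sqrt\theta$ and $Y'=(m-G(m))/\sqrt\theta$. Both have bounded fourth moments. Fix $x\in\mathbb R$ and put $u=m+x\sqrt\theta$, which eventually lies in $(0,1)$. Then
\[
Y\le x\iff Y'\le x+\omega_x,\qquad\omega_x=\frac{G(u)-G(m)-(u-m)-\eta\xi}{\sqrt\theta}.
\]
Moreover $\EE\omega_x^2\le(\sigma^2|x|\sqrt\theta+\eta^2\EE\xi^2)/\theta\to0$. Take a finite grid of mesh $\iota$. If $Y$ lies strictly within its range and $|\omega_x|\le\iota$ at all grid points, the equivalence gives $|Y-Y'|\le2\iota$. By tightness, $Y-Y'\to0$ in probability, and the fourth moment bounds give convergence in $L^2$.

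As $\eta=o(\sqrt\theta)$, it follows that $C_t=m+\sqrt\theta\,Y'+o(\sqrt\theta)$ in $L^2$. Taking expectations at $t=1$ gives $m=q+o(\sqrt\theta)$. Therefore
\[
\EE(C_{-\lambda}-q)^2=m(1-m)\sigma^2+o(\theta)=\alpha q\sigma^2+o(\theta).
\]
For each $\iota>0$, \eqref{eq:R} and \eqref{eq:quad} give $|R(u)-B(u-q)^2|\le\iota(u-q)^2+K_\iota(u-q)^4$. With \eqref{eq:four}, we conclude that $\EE R(C_{-\lambda})=B\alpha q\sigma^2+o(\theta)$.

\textit{Step 3: the drift term.} Let $H$ be the logistic distribution function, so that $\Pi(p)=\EE H((W-m)/\eta)$. For $p\in(0,1)^n$ and $W_{-i}=W-w_iX_i$,
\[
\partial_i\Pi(p)=\EE\int_0^{w_i}\frac1\eta H'\Big(\frac{W_{-i}+x-m}{\eta}\Big)dx.
\]
The function $\log H'$ is $1$-Lipschitz, and $|W_{-i}+x-W|\le w_i$. Put $\rho=\exp(\max_iw_i/\eta)$, which tends to $1$, and $\psi(p)=\eta^{-1}\EE H'((W-m)/\eta)$. Then
\[
\rho^{-1}w_i\psi(p)\le\partial_i\Pi(p)\le\rho\,w_i\psi(p).
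\]
Let $f(u,t)=\Pi(u+td)$ and $I=[2\eta,1-2\eta]$. For $u\in I$ and $|t|\le1$ no coordinate is clipped, so
\[
\rho^{-2}\ip wd\,\partial_uf\le\partial_tf\le\rho^2\ip wd\,\partial_uf.
\]
By \eqref{eq:four}, $\int_I\partial_uf\,du=\PP(2\eta<C_t\le1-2\eta)=1-O(\theta^2)$, uniformly in $t$. Integrating over $t\in[-\lambda,1]$ yields
\[
\int_I\big(f(u,1)-f(u,-\lambda)\big)du=(1+o(1))(1+\lambda)\ip wd.
\]
On $(0,1)\setminus I$ the integrand is non-negative and at most $\PP(C_1\le2\eta)+\PP(C_{-\lambda}>1-2\eta)=O(\theta^2)$. The integral over $(0,1)$ is $\EE C_{-\lambda}-\EE C_1$. Substituting in \eqref{eq:split} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:marg}}]
The weights $w^*$ are at most $\theta/(2\kappa)$ and vanish when $d_i\ge\theta$. So Proposition~\ref{prop:exp} and \eqref{eq:J} give the upper bound. For the lower bound, fix a marginally valid procedure and write $\sigma^2=\|w^*\|^2$.

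\textit{Step 1: two instances.} Use \eqref{eq:tilt} with $\Omega=\{s<t_q\}$. Let $h=\theta/(1+\lambda)$, and for $0\le i\le n$ set
\[
p_i=q-\lambda(d_i\wedge h),\qquad r_i=q-\theta+(d_i\wedge h).
\]
For small $\theta$, the instance $\mathbf P=(Q_{p_i})_i$ lies in $\mathcal T(\lambda d)$ and has test law $P_0$. The instance $\mathbf P'=(Q_{r_i})_i$ lies in $\mathcal T(d)$ and has test law $Q_{q-\theta}$. Also $p_i-r_i=2\kappa w_i^*$ for $i\ge1$. All expectations below are under $\mathbf P$.

With $X_i=\ind\{Z_i\in\Omega\}$, the likelihood ratio of $\mathbf P'$ to $\mathbf P$ on the calibration data is
\[
L=\prod_{i=1}^n(1+\chi_i),\qquad\chi_i=-\frac{2\kappa w_i^*(X_i-p_i)}{p_i(1-p_i)}.
\]
The $\chi_i$ are independent, centered and uniformly $O(\theta)$. Their total variance is
\[
V=\sum_i\EE\chi_i^2=\frac{4\kappa^2\sigma^2}{\alpha q}+O(\theta^2)=O(\theta).
\]
For $1\le j\le4$ we have $\EE(1+\chi_i)^j=1+\binom j2(1+O(\theta))\EE\chi_i^2$. Hence $\EE L^j=1+\binom j2V+O(\theta^2)$. Expanding the powers of $L-1$ gives
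\begin{equation}\label{eq:L}
\EE(L-1)^2=V+O(\theta^2),\qquad\EE(L-1)^4=(6-12+6)V+O(\theta^2)=O(\theta^2).
\end{equation}

\textit{Step 2: size and validity.} Define the random variables $x=P_0(\Omega\setminus\Set)$ and $y=P_0(\Set\setminus\Omega)$. We claim that
\begin{equation}\label{eq:size}
\operatorname{size}(\Set)-\Lambda(q)\ge A(y-x)+R(q+y)+R(q-x).
\end{equation}
For a threshold procedure, $\Set$ and $\Omega$ are nested. Then $xy=0$ and $C=q+y-x$, so equality holds. For an aligned score and any set, we use that $\Lambda'$ is non-decreasing and $F_0(s)$ is uniform. The part added to $\Omega$ has size at least $\Lambda(q+y)-\Lambda(q)$, and the part removed has size at most $\Lambda(q)-\Lambda(q-x)$. This proves \eqref{eq:size}.

Next, $Q_{q-\theta}(\Set)=q-\theta+(1+\theta/\alpha)y-(1-\theta/q)x$. Validity at $\mathbf P'$ therefore reads
\[
\EE\big[L\big((1+\theta/\alpha)y-(1-\theta/q)x\big)\big]\ge\theta.
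\]
Put $\Gamma_1=A((1+\theta/\alpha)L-1)$ and $\Gamma_2=A(1-(1-\theta/q)L)$. Combining the last inequality with \eqref{eq:size} gives
\begin{equation}\label{eq:dual}
\Exc\ge A\theta-\EE[\Gamma_1y-R(q+y)]-\EE[\Gamma_2x-R(q-x)].
\end{equation}

\textit{Step 3: pointwise optimization.} Fix $\iota>0$. For either sign, every real $g$ and every $a\ge0$ with $q\pm a\in[0,1]$,
\begin{equation}\label{eq:conj}
ga-R(q\pm a)\le\frac{1+\iota}{4B}(g^+)^2+K_\iota g^4.
\end{equation}
Indeed, choose $a_0>0$ such that $R(q\pm a)\ge Ba^2/(1+\iota)$ for $a\le a_0$. On this range, maximizing a quadratic gives the first term. For $a>a_0$, \eqref{eq:quad} shows that the left side is non-positive unless $g>ca_0$. In that case it is at most $g^2/(4c)\le g^4/(4c^3a_0^2)$.

Now $\Gamma_1=A(L-1)+O(\theta)L$ and $\Gamma_2=-A(L-1)+O(\theta)L$. By \eqref{eq:L} and the Cauchy--Schwarz inequality,
\[
\EE(\Gamma_1^+)^2+\EE(\Gamma_2^+)^2=A^2V+O(\theta^{3/2}),\qquad\EE\Gamma_1^4+\EE\Gamma_2^4=O(\theta^2).
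\]
Also $A^2V/(4B)=A\kappa\sigma^2+O(\theta^2)$ by the definition of $\kappa$. So \eqref{eq:dual} and \eqref{eq:conj} yield
\[
\Exc\ge A\theta-(1+\iota)A\kappa\sigma^2-O(\theta^{3/2})\ge(1-\iota)J(w^*)-O(\theta^{3/2}),
\]
where we used $A\kappa\sigma^2\le A\theta/2\le J(w^*)$. The error term depends on $\iota$ but not on the procedure. Let $\theta\to0$ and then $\iota\to0$.
\end{proof}

\section{Derivation of the Constants in Section~\ref{sec:insights}}\label{app:table}

\textit{Optimal rules.} If $\varepsilon\to0$ and $\varepsilon/\Delta\to\infty$, comparison with integrals gives
\[
\sum_i(\varepsilon-i\Delta_\lambda)^+\sim\frac{\varepsilon^2}{2\Delta_\lambda},\qquad
\sum_i\big[(\varepsilon-i\Delta_\lambda)^+\big]^2\sim\frac{\varepsilon^3}{3\Delta_\lambda}.
\]
Corollary~\ref{cor:eps} then gives $\varepsilon^*\sim(3z^2\alpha q\Delta_\lambda)^{1/3}$, with memory $\varepsilon^*/\Delta_\lambda$ to first order. In \eqref{eq:wstar} we get $\theta\sim2\sqrt{\kappa\Delta_\lambda}$ and $\kappa\|w^*\|^2\sim\theta/3$. Hence $J(w^*)\sim\frac43A\sqrt{\kappa\Delta_\lambda}$, with memory $\theta/\Delta_\lambda$ to first order.

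\textit{Windows and geometric weights.} Consider a window of length $N$, or weights proportional to $(1-2/N)^i$ truncated after $N\log N$ terms. After normalization, both have $\ip wd\sim N\Delta/2$ and $\|w\|^2\sim1/N$.

First let $N$ be of order $\Delta^{-2/3}$. Apply Lemma~\ref{lem:clt} with $r=q+d$ and $p=q+\varepsilon-\lambda d$, where $\varepsilon=(1+\lambda)\ip wd+\mu\sqrt{\alpha q}\,\|w\|$ and $\mu>0$. Then $\Over(q+\varepsilon)\to\Phi(z_\delta-\mu)$, which crosses $\beta$ at $\mu=z$. The excess coverage is thus asymptotic to $N\Delta_\lambda/2+z\sqrt{\alpha q/N}$. Its minimum over $N$ is $\frac32(z^2\alpha q\Delta_\lambda)^{1/3}$.

Next let $N$ be of order $\Delta^{-1/2}$. Proposition~\ref{prop:exp} gives $\Exc\sim A(N\Delta_\lambda/2+\kappa/N)$, whose minimum is $A\sqrt{2\kappa\Delta_\lambda}$. Finally, $A\sqrt{\kappa\Delta_\lambda}=(AB\alpha q\Delta_\lambda)^{1/2}$ is the unit used in the table.

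\end{document}
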